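\documentclass[a4paper,12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\qed}{\hfill$\Box$\bigskip\par}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{satz}[lemma]{Theorem}
\newtheorem{algo}[lemma]{Algorithm}
\newtheorem{defi}[lemma]{Definition}

\begin{document}
\title{Combinatorial and Polynomial Relaxation for Linear Feasibility: $2d$ Constraints Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxation algorithms which remember only a few of the constraints of a feasibility problem in $\R^d$. We give such a combinatorial algorithm which keeps $2d$ constraints and is polynomial. The number $2d$ is exact: with $2d-1$ constraints every deterministic rule can be forced to take a number of steps exponential in the number of digits of accuracy. With $(2+\delta)d$ constraints the number of steps can be made optimal up to a constant factor. Finally we solve linear programs of size $L$ exactly in polynomial time with $O(d\log L)$ bits of workspace.
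\end{abstract}

\section{Introduction}
The {\em linear feasibility problem} F asks, for given nonzero $a_1,\dots,a_n\in\mathbb Z^d$ and integers $b_1,\dots,b_n$, for an $x\in\R^d$ with
\begin{equation}\label{F}
a_k^Tx\ge b_k,\qquad k=1,\dots,n,
\end{equation}
or for the answer that there is none. We write $L\ge nd$ for the binary length of the input.

It is convenient to treat the {\em convex feasibility problem} as well. Here an open convex set $K\subset(-R,R)^d$ contains an open ball of radius $r$, and a point of $K$ is wanted. A {\em constraint} is a nonconstant affine function $s_k(x)=a_k^Tx-b_k$ which is positive on $K$. It is {\em violated} at $x$ if $s_k(x)\le0$. For $R=2^{cL}$, with a suitable absolute constant $c$, the system (\ref{F}) is solvable if and only if
\begin{equation}\label{red}
K=\{x\in(-R,R)^d\mid a_k^Tx>b_k-1/R,\ k=1,\dots,n\}
\end{equation}
is nonempty, and then we may take $r=R^{-2}$; see \cite{GLS}, \cite{PS}.

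Our algorithms have the following form.

\begin{algo}\label{proto}
\begin{enumerate}
\item Start with a short list $Q$ of constraints.
\item Compute a point $x$ from $Q$. If $x\in K$, stop.
\item Add to $Q$ an arbitrary constraint violated at $x$, discard some members of $Q$, and goto step 2.
\end{enumerate}
\end{algo}

{\sc Betke} \cite{B} calls an algorithm {\em combinatorial} if subsets of the constraints determine its iterates. He gave a combinatorial algorithm which keeps $d+1$ constraints. His main theorem states that, with rescaling, it becomes polynomial and takes $O(d^4L)$ steps, whichever violated constraints are chosen. The rescaled algorithm is no longer combinatorial, and he pointed out the interest of having both properties at once. His combinatorial algorithm is a variant of {\sc Wolfe}'s method, for which exponential examples are now known \cite{DHR}, \cite{DM}.

The running time has since been improved greatly. Rescaling needs only $O(d^3L)$ steps \cite{DVZ}. {\sc Vaidya}'s method \cite{V} needs $O(d\log(dR/r))$ steps, and $O(d^2)$ operations per step suffice \cite{JLSW}, \cite{Q}. Recently OpenAI found a strongly polynomial algorithm, which {\sc Li}, {\sc Tang} and {\sc Fang} \cite{LTF} improved to $O(dn^2+n^{50})$ operations. All these algorithms carry computed numbers from step to step.

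Less is known about how much must be remembered. The method of centers of gravity keeps all its cuts, so its list grows with $\log(R/r)$. {\sc Vaidya}'s method keeps $O(d)$ cuts, translated to suitable positions. The smallest bound of this kind known to us is {\sc Anstreicher}'s $25d$ \cite{An}. {\sc Yamnitsky} and {\sc Levin} \cite{YL} keep $d+1$ inequalities, but these are computed combinations of all earlier constraints. As for workspace, the ellipsoid method stores $d^2$ long numbers, and algorithms for data streams such as \cite{AKZ} store a polynomial number of constraints in $d$ and $\log n$. The algorithm of \cite{LNY} approximates linear programs in nearly linear space, measured in the larger dimension of the matrix and depending on the accuracy.

We strengthen {\sc Betke}'s theorem in this direction; we do not improve the best running times. Section 2 constructs an exchange step. In section 3 it yields an algorithm which is combinatorial and polynomial, keeps $2d$ constraints and takes $O(d^4L)$ steps. Section 4 shows that no combinatorial algorithm with $2d-1$ constraints is polynomial in $\log(R/r)$. Section 5 shows that $(2+\delta)d$ constraints allow the optimal number $O(d\log(R/r))$ of steps. In section 6 we solve F and linear optimization in polynomial time with $O(d\log L)$ bits, the space taken by $O(d)$ pointers into the input.

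\section{Algorithms}
We first make the model precise.

\begin{defi}\label{combi}
Let $d,R,r$ be given. A {\em combinatorial algorithm} with {\em memory} $M$ and $q$ {\em labels} has states $(Q,\lambda)$, where $Q$ is a set of at most $M$ constraints and $\lambda\in\{1,\dots,q\}$. The first state is fixed and contains only constraints $R\pm x_i$. The iterate is a function of the state. If it is not in $K$, a {\em step} is made: an adversary supplies a violated constraint $s$, and the next state $(Q',\lambda')$ is a function of $Q,\lambda,s$ with $Q'\subset Q\cup\{s\}$.
\end{defi}

The number $q$ may depend on $d$, but not on $R$ or $r$. Our algorithms use the label only to arrange $Q$ in one or two lists. Repetitions in a list are allowed and count towards the memory.

Let $x^*$ be the center of a ball of radius $r$ in $K$. Every constraint satisfies
\begin{equation}\label{ball}
s_k(x^*)\ge r\|a_k\|.
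\end{equation}
Logarithms are natural. We put
$$
\epsilon=\frac1{32d\lceil\sqrt d\,\rceil},\qquad \Psi_0=-d\log(2eR).
$$

A {\em pair} $(B,C)$ consists of a list $B$ of $d$ constraints, whose normals form a nonsingular matrix $A_B$, and a list $C$ of at most $d+1$ constraints. Every constraint has a unique representation
$$
s_j=h_j-\sum_{i\in B}c_{ji}s_i
$$
with real $h_j,c_{ji}$, and the $c_{ji}$ are not all zero.

\begin{defi}
A {\em weighting} of $(B,C)$ consists of numbers $y_j\ge0$ and vectors $u_j\in\R^B$ with $\|u_j\|\le1$, $j\in C$, such that
$$
\eta_i=\sum_{j\in C}y_jc_{ji}(1+\epsilon u_{ji})>0\quad\text{for all }i\in B.
$$
Its {\em center} is the point $x$ with $s_i(x)=1/\eta_i$ for all $i\in B$. We put
$$
\gamma=\sum_{j\in C}y_jh_j,\qquad
\Psi=\log|\det A_B|+\sum_{i\in B}\log\eta_i-\gamma,\qquad
\kappa=\max_{i\in B,\,j\in C}\frac{y_j|c_{ji}|}{\eta_i}.
$$
The weighting is {\em balanced} if $\kappa\le4$, and {\em plain} if all $u_j$ vanish.
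\end{defi}

For $i\in B$ we write $y_i=\sum_{j\in C}y_jc_{ji}$. Then
\begin{equation}\label{ident}
\sum_{k\in B\cup C}y_ks_k(x)=\gamma\quad\text{for all }x.
\end{equation}
The {\em initial pair} has the constraints $R+x_i$ in $B$ and $R-x_i$ in $C$. Its plain weighting with $y_j=1/(2R)$ has $\kappa=1$ and $\Psi=\Psi_0$.

\begin{lemma}\label{bounds}
\begin{enumerate}
\item A balanced weighting satisfies $\frac34\eta_i\le y_i\le\frac54\eta_i$ for $i\in B$. Replacing all $u_j$ by $0$ gives a plain weighting and lowers $\Psi$ by at most $\log\frac43$.
\item A plain or balanced weighting satisfies $\gamma>0$ and
$$
\Psi\le\log\tfrac43+d\log\frac{\gamma}{dr}-\gamma\le d\log\frac1r .
$$
\end{enumerate}
\end{lemma}
Proof. For a balanced weighting
$$
\sum_{i\in B}\frac{|y_i-\eta_i|}{\eta_i}\le4\epsilon\sum_{j\in C}\sum_{i\in B}|u_{ji}|\le4\epsilon\cdot2d\sqrt d\le\frac14 .
$$
This gives the bounds on $y_i$, and also $\prod_i(y_i/\eta_i)\ge\frac34$. For a plain weighting, (\ref{ball}) and (\ref{ident}) give $0<r\sum_{i\in B}y_i\|a_i\|\le\gamma$. By {\sc Hadamard}'s inequality and the inequality of the means, $|\det A_B|\prod_iy_i\le(\gamma/(dr))^d$. With the first part this proves the first bound on $\Psi$. The second follows from $\log t\le t-1$. \qed

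We change weightings by three operations.

{\em Insertion.} Let $|C|\le d$, and let the constraint $m$ be violated at the center. Put $v_i=c_{mi}/\eta_i$, and let $\nu$ be the power of two with $\|v\|\le\nu<2\|v\|$. For a fixed $\omega\in(0,\frac12]$ choose $u_m$ with $\|u_m\|\le1$ and $u_m^Tv\ge\omega\nu$. Append $m$ to $C$ with $y_m=\epsilon\omega/(4\nu)$. For $\omega=\frac14$ we take $u_m=v/\nu$. For $\omega=1/(2d)$ we take the signed coordinate vector belonging to a largest $|v_i|$.

{\em Sliding.} Let $|C|=d+1$. Choose $\delta\in\R^C\setminus\{0\}$ with
$$
\sum_{j\in C}\delta_jc_{ji}(1+\epsilon u_{ji})=0\quad(i\in B),\qquad\sum_{j\in C}\delta_jh_j\le0,
$$
and move $(y_j)_{j\in C}$ in the direction $\delta$. This fixes the $\eta_i$ and does not lower $\Psi$.

{\em Pivoting.} For a plain weighting take $i\in B$ and $j\in C$ which attain $\kappa$, and let them change places, keeping all numbers $y_k$. By (\ref{ident}) this gives a plain weighting of the new pair with the same $\gamma$. As $|\det A_B|$ is multiplied by $|c_{ji}|$, the value $\Psi$ grows by $\log\kappa$.

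Sliding is the usual proof of {\sc Carath\'eodory}'s theorem, and pivoting is the usual way of enlarging a subdeterminant, cf.\ \cite{Kn}. The progress comes from insertion.

\begin{lemma}\label{insert}
Insertion raises $\Psi$ by at least $\epsilon^2\omega^2/8$. If $\kappa\le3$ before it, then $\kappa\le4$ after it.
\end{lemma}
Proof. Put $t=\epsilon\omega/4\le1/256$. Each $\eta_i$ is multiplied by $1+e_i$, where $e_i=tv_i(1+\epsilon u_{mi})/\nu$, and $\|e\|^2\le2t^2$. As $m$ is violated, $h_m\le\sum_iv_i$. Using $\log(1+e_i)\ge e_i-e_i^2$ we find that $\Psi$ grows by at least
$$
\frac t\nu\Big(\sum_iv_i-h_m\Big)+\frac{t\epsilon}\nu u_m^Tv-2t^2\ge t\epsilon\omega-2t^2=\frac{\epsilon^2\omega^2}8 .
$$
The new $\kappa$ is at most $\max\{3,t\}/(1-2t)\le4$. \qed

\begin{algo}[Exchange]\label{exch}
The input is a balanced weighting with $|C|\le d$ and a constraint $m$ violated at its center.
\begin{enumerate}
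\item If $\kappa\ge3$, goto step 4.
\item Insert $m$. If now $\kappa\ge3$, goto step 4. Otherwise, if $|C|\le d$, stop.
\item Slide until some $y_j$, $j\in C$, is zero or $\kappa=3$. In the first case delete $j$ and stop.
\item Replace all $u_j$ by $0$ and pivot once. If $|C|=d+1$, slide until some $y_j$ is zero, and delete $j$. Then pivot as long as $\kappa>2$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{progress}
Algorithm \ref{exch} ends with $|C|\le d$ and $\kappa\le3$, and it raises $\Psi$ by at least $\epsilon^2\omega^2/8$.
\end{lemma}
Proof. One of the two events in step 3 occurs, because $\kappa$ tends to infinity along a direction $\delta\ge0$. If the algorithm stops in step 2 or 3, the assertion follows from Lemma \ref{insert}.

Otherwise step 4 is entered with $3\le\kappa\le4$, and $\Psi$ has not decreased. By Lemma \ref{bounds} the passage to the plain weighting costs at most $\log\frac43$ and leaves $\kappa\ge\frac{12}5$. So after the first pivot we have gained $\log\frac95$, which is more than required. The direction $\delta$ of the subsequent sliding has a negative entry, since $\sum_j\delta_js_j(x^*)=\sum_j\delta_jh_j\le0$. Thus some $y_j$ reaches zero. Each remaining pivot gains more than $\log2$, and $\Psi\le d\log(1/r)$, so the algorithm ends. \qed

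\section{A polynomial algorithm}
To obtain a combinatorial algorithm we must be able to forget the weighting. This is possible because an almost best one can be recovered from the pair. Let $\Phi(B,C)$ be the supremum of $\Psi$ over the balanced weightings of $(B,C)$. In this section the data are rational, and ``poly'' stands for a polynomial in the binary length of $R$, $r$ and the constraints at hand.

\begin{lemma}\label{size}
A balanced weighting with $\Psi\ge\Psi_0-1$ satisfies $y_k\le2^{\rm poly}$ and $2^{-\rm poly}\le\eta_i\le2^{\rm poly}$.
\end{lemma}
Proof. Lemma \ref{bounds} and $\log t\le t/2$ give $\gamma/2\le2+d\log(2eR/r)$. By (\ref{ball}) and (\ref{ident}) we have $y_k\le\gamma/(r\|a_k\|)$, which also bounds $\eta_i$ from above. The lower bound now follows from $\sum_i\log\eta_i\ge\Psi_0-1-\log|\det A_B|$. \qed

\begin{lemma}\label{solve}
Suppose that $(B,C)$ has a weighting with $\kappa\le3$ and $\Psi\ge\Psi_0$. From $B,C,R,r$ alone one can compute in polynomial time a rational balanced weighting with $\Psi\ge\Phi(B,C)-\epsilon^2/256$.
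\end{lemma}
Proof. Take $y_j$ and $z_j=y_ju_j$, $j\in C$, as variables. Then $\eta_i$ and $\gamma$ are linear and $\Psi$ is concave. The balanced weightings form the convex set
$$
\|z_j\|\le y_j,\qquad\eta_i>0,\qquad y_j|c_{ji}|\le4\eta_i ,
$$
for which membership and separation are exact rational computations. By Lemma \ref{size} its part with $\Psi\ge\Psi_0-1$ lies in a ball of radius $2^{\rm poly}$ about the origin, and the gradient of $\Psi$ is at most $2^{\rm poly}$ there. This part also contains a ball of radius $2^{-\rm poly}$. A center for it is obtained from the assumed weighting by adding a sufficiently small $2^{-\rm poly}$ to each $y_j$, with $z_j$ fixed. Under these conditions the ellipsoid method maximizes a concave function to the stated accuracy in polynomial time \cite{GLS}. It needs the two radii, but not the center of the inner ball. \qed

We fix one deterministic procedure for Lemma \ref{solve}, and call its result the {\em standard weighting} of the pair.

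\begin{algo}\label{main}
\begin{enumerate}
\item Let $(B,C)$ be the initial pair.
\item Compute the standard weighting of $(B,C)$ and its center $x$. If $x\in K$, stop.
\item Take any constraint violated at $x$ and apply Algorithm \ref{exch} with $\omega=\frac14$. Keep the new pair, forget the weighting, and goto step 2.
\end{enumerate}
\end{algo}

\begin{satz}\label{upper}
Algorithm \ref{main} is combinatorial with memory $2d$. It finds a point of $K$ in $O(d^4\log(2R/r))$ steps, each of which takes polynomial time. In particular it decides F in polynomial time with $O(d^4L)$ steps.
\end{satz}
Proof. The state consists of two lists of at most $d$ constraints each. By Lemmas \ref{progress} and \ref{solve} every step raises $\Phi$ by at least $\epsilon^2/128-\epsilon^2/256$, and the hypothesis of Lemma \ref{solve} is preserved. Since $\Psi_0\le\Phi\le d\log(1/r)$, there are at most $256\epsilon^{-2}d\log(2eR/r)$ steps. An exchange consists of a bounded number of operations of linear algebra and of $O(d\log(2R/r))$ pivots. The pivots do not change the numbers $y_k$, so all numbers have polynomial length.

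To decide F we run the algorithm on (\ref{red}). If it has not produced a point of $K$ within the bounds on steps and time valid for solvable systems, the system is not solvable. \qed

We add some comments.
\begin{enumerate}
\item A plain weighting describes the simplex $s_i\ge0$ $(i\in B)$, $\sum_{i\in B}y_is_i\le\gamma$, which contains $K$. For $\gamma=d$ its volume is a fixed multiple of $e^{-\Psi}$. It has $d$ of the constraints as facets, and its last facet is a combination of $d$ others. This division into $d+d$ also underlies {\sc Nasz\'odi}'s proof \cite{N} of the quantitative {\sc Helly} theorem, and circumscribed simplices are used in \cite{YL}.
\item The vectors $u_j$ supply the term $t\epsilon\omega$ in Lemma \ref{insert}. They give credit for a constraint which does not yet shrink the simplex. While the weighting is balanced the total credit is at most $\log\frac43$, and a single pivot pays it back.
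\item The ellipsoid method is used only on the $2d$ stored constraints. The rest of the instance enters through one violated constraint per step.
\end{enumerate}

\section{A lower bound}
We now show that memory $2d-1$ is too small, whatever functions are used in Definition \ref{combi}. The adversary uses only constraints parallel to the coordinate hyperplanes. Then there is always a coordinate in which at most one constraint is stored, and there the algorithm has to guess the scale of the problem. The difficulty is that it may use the digits of its constraints as a counter, and so try all scales in turn. We rule this out with random digits. That a function with few values hardly depends on a randomly placed digit is a familiar consequence of the chain rule for entropy; a related use of a random scale appears in \cite{Dr}.

Fix an algorithm with memory $2d-1$ and $q$ labels. By scaling let $r=1$. After multiplying $q$ by $4^d$ we may record the constraints $R\pm x_i$ in the label, so the first state has $Q=\emptyset$. Suppose that no run has more than $T\ge1$ steps. For given $K$, the {\em rank} of a state is the largest number of steps which an adversary can force from it, truncated at $T$. The rank strictly decreases along every run.

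Put $D=2d$ and $q_0=4^Dq$. For an integer $z\ge6$ let $W_0=N_0=1$ and, for $l=1,\dots,D$,
$$
N_l=4DW_{l-1},\quad P_l=2q_0(2N_l)^DW_{l-1},\quad m_l=z(6P_l)^D,\quad W_l=m_lP_l .
$$
Let $N=N_{D+1}=4DW_D$. Each $N_l$ divides $N_{l+1}$, and $N$ is a polynomial in $z$. We choose $z$ and two further integers $H,J$ at the end.

{\em Random increasing sequences.} Write $i\in\{0,\dots,N-1\}$ as $i=\sum_{l=0}^Di_lN_l$ with {\em digits} $0\le i_l<N_{l+1}/N_l$. We assign to $i$ a word over the alphabet $\{0,\dots,N-1\}$. It has $D+1$ segments of $H$ letters each, numbered $D,\dots,0$ from the left. In each segment $l$ one place is marked, uniformly and independently, and the same for all $i$. There we write $i_l$. At an unmarked place we write a uniformly random letter, which is drawn independently for each place and each value of the string of digits written to its left. Read in base $N$, the words are integers
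$$
0\le\xi(0)<\xi(1)<\dots<\xi(N-1)<S,\qquad S=N^{(D+1)H}.
$$
They increase because two words agree up to the first digit in which their indices differ.

{\em The instance.} Let $G=(8S)^{J+1}$ and suppose that $R\ge2G$. For each coordinate $j$ choose $p_j\in\{1,\dots,G\}$ and $g_j\in\{(8S)^1,\dots,(8S)^J\}$ uniformly. For each of the $D$ {\em sides} $\sigma=(j,\pm)$ choose a sequence $\xi_\sigma$ as above. All choices are independent. Let $K=p+(-1,1)^d$, and let the constraint with the name $(\sigma,i)$ be
$$
\pm(x_j-p_j)+g_j\,(2S-\xi_\sigma(i)).
$$
Its {\em threshold}, the value of $x_j$ at which it vanishes, is an integer at distance at most $2Sg_j$ from $p_j$. Passing from $i$ to $i+1$ moves the threshold towards $p_j$ by at least $g_j$.

A {\em pattern} is a label together with at most $2d-1$ names. It determines a random state, with an iterate $x$. For each pattern fix a coordinate $j$ to which at most one of its names belongs. Call the pattern {\em far} if $|x_j-p_j|\ge2Sg_j$. Call it {\em near} if it has a constraint in coordinate $j$ and the threshold $\alpha$ of this constraint satisfies $|x_j-\alpha|\le g_j$.

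\begin{lemma}\label{guess}
A given pattern is neither far nor near with probability at most $2/J$.
\end{lemma}
Proof. Condition on everything except $p_j$ and $g_j$. If the pattern has no name in coordinate $j$, then $x$ is fixed. The probability is then at most $J^{-1}\sum_{k=1}^J4S(8S)^k/G\le1/J$.

Otherwise $x$ is a function of $\alpha$, and the event implies $g_j<|x_j-\alpha|<4Sg_j$. For given $\alpha$ this holds for at most one value of $g_j$. There are at most $2G$ values of $\alpha$, and each value of $(\alpha,g_j)$ has probability at most $1/(GJ)$. \qed

A pattern {\em belongs to} $\pi\in\{1,\dots,N-1\}^D$ if all its names have the form $(\sigma,\pi_\sigma-1)$ or $(\sigma,\pi_\sigma)$. It is then determined by $\pi$ and by its {\em shape}, which gives the label and says which of these $2D$ names occur. There are at most $q_0$ shapes.

\begin{defi}
A {\em chain of level} $l\in\{1,\dots,D\}$ is a sequence of $m_l$ patterns of one shape, belonging to vectors $\pi^1\le\dots\le\pi^{m_l}$ with $\|\pi^{m_l}-\pi^1\|_1\le W_l$, which has the following property. For each side $\sigma$ the numbers $\pi^t_\sigma$ are either all equal, or they are distinct, have a common nonzero residue modulo $N_l$, and have a common quotient $\lfloor\pi^t_\sigma/N_{l+1}\rfloor$. The chain {\em descends} if the ranks of its states strictly decrease.
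\end{defi}

\begin{lemma}\label{chain}
If every pattern is far or near, then some chain descends.
\end{lemma}
Proof. The adversary keeps a vector $\pi$ to which the current pattern belongs, starting with $(1,\dots,1)$. If the pattern is far, then all constraints of one side $\sigma$ are violated, and the answer is $(\sigma,\pi_\sigma)$. Otherwise the pattern is near. If $(\sigma,i)$ is its only name in coordinate $j$, then $(\sigma,i+1)$ is violated. The adversary gives this answer and puts $\pi_\sigma=i+1$. In both cases the next pattern belongs to $\pi$.

The run is finite, so some $\pi_\sigma$ reaches $N-1$. Thus $\pi$ traces a monotone lattice path with at least $N-2\ge W_D$ unit moves. To each point of the path attach the first pattern met there. The ranks of these patterns strictly decrease.

Let $l\le D$ be the least number such that some $W_l$ consecutive moves involve at most $l$ sides, and consider such a stretch. We have $l\ge1$. By minimality any $W_{l-1}$ consecutive moves involve at least $l$ sides. Hence a side which moves in the stretch does so in every $W_{l-1}$ consecutive moves of it. Taking every $W_{l-1}$-th point gives
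$$
n'=W_l/W_{l-1}=2m_lq_0(2N_l)^D
$$
points, along which each $\pi_\sigma$ is constant or strictly increasing.

Discard the points at which an increasing $\pi_\sigma$ is divisible by $N_l$. There are at most $D(W_l/N_l+1)=n'/4+D\le n'/2$ of them. Classify the others by shape, by the residues modulo $N_l$, and by the quotients by $N_{l+1}$. Each quotient takes at most two values, so there are at most $q_0(2N_l)^D$ classes. One class contains $m_l$ points, and these form a descending chain. \qed

\begin{lemma}\label{entropy}
A given chain of level $l$ descends with probability at most
$$
\frac1{m_l!}+m_lN^D\theta,\qquad\theta=\sqrt{\frac{D\log(T+1)}H}.
$$
\end{lemma}
Proof. Let $A$ be the set of sides on which the chain is not constant. Condition on $p$, on the $g_j$, and on the sequences of the sides outside $A$. For $\sigma\in A$ all indices $\pi^t_\sigma-1,\pi^t_\sigma$ have the same digits above level $l$, so their words agree in the segments $D,\dots,l+1$. Condition also on these common segments, and on the marked places in the segments $l-1,\dots,0$.

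As the residue is nonzero, the words of $\pi^t_\sigma-1$ and $\pi^t_\sigma$ have the same segment $l$. Call it $U^t_\sigma$, and let $U^t=(U^t_\sigma)_{\sigma\in A}$. Let $V^t$ collect the later segments of these words for all $\sigma\in A$. For different $t$ the digits of level $l$ differ, while the lower digits agree. Therefore the $V^t$ are independent, identically distributed, and independent of everything in segment $l$. The rank of the $t$-th state is $\phi(U^t,V^t)$, with one function $\phi$ for all $t$.

Let $f_\sigma$ be the marked place in segment $l$. Before $f_\sigma$ the segments $U^t_\sigma$ have common uniform letters. At $f_\sigma$ they have digits $c^t_\sigma$ prescribed by the chain. After $f_\sigma$ they have independent uniform letters.

For comparison let $U$ be uniform, let $V$ be an independent copy of $V^1$, and let $Z=\phi(U,V)$. For given $f=(f_\sigma)$ let $X$ consist of the letters of $U$ before the places $f_\sigma$, and $Y$ of the letters at these places. The chain rule for mutual information gives
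$$
I(Z;Y\mid X)=\sum_{\sigma\in A}I\big(Z;Y_\sigma\mid X,(Y_{\sigma'})_{\sigma'<\sigma}\big).
$$
Fix the other places and sum the term of $\sigma$ over the $H$ values of $f_\sigma$. By the chain rule again, the sum is a conditional mutual information between $Z$ and $U_\sigma$, and so it is at most $\log(T+1)$. Thus the mean of $I(Z;Y\mid X)$ over $f$ is at most $\theta^2$.

By {\sc Pinsker}'s and {\sc Jensen}'s inequalities, the law of $Z$ given $X,Y$ and the law of $Z$ given $X$ have mean total variation distance at most $\theta$. Now $Y$ is independent of $X$ and uniform on at most $N^D$ values. Hence for each fixed value of $Y$ the mean distance, over $f$ and $X$, is at most $N^D\theta$.

Given $f$ and the common letters $X$, the ranks in the chain are independent, and the $t$-th has the law of $Z$ given $X$ and $Y=c^t$. At a mean cost of $m_lN^D\theta$ we may replace all these laws by the law of $Z$ given $X$. Finally, $m_l$ independent variables with a common law decrease strictly with probability at most $1/m_l!$. \qed

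\begin{satz}\label{lower}
For all $d,q\ge1$ there is a $c>0$ with the following property. If a combinatorial algorithm with memory $2d-1$ and $q$ labels always stops within $T\ge1$ steps, then $T+1>(R/r)^c$. This holds even if $K$ is a cube and all constraints are parallel to its facets.
\end{satz}
Proof. A chain of level $l$ is given by its shape, by $\pi^1$, and by fewer than $Dm_l$ nonnegative increments with sum at most $m_lP_l$. So the number of these chains is at most
$$
q_0N^D\binom{m_lP_l+Dm_l}{Dm_l}\le q_0N^D(6P_l)^{Dm_l}\le q_0N^D(e/z)^{m_l}\,m_l!\le q_0N^D2^{-z}\,m_l!\,.
$$
By Lemma \ref{entropy} some chain descends with probability at most $Dq_0N^D2^{-z}+C_1\theta$, where $C_1$ depends only on $d,q,z$. As $N$ is a polynomial in $z$, we can fix $z$ so that the first term is below $\frac14$. Next take $H=\lceil C_2\log(T+1)\rceil$, with $C_2$ so large that the second term is below $\frac14$. There are at most $q(DN+1)^D$ patterns, so by Lemma \ref{guess} we can fix $J$ such that all of them are far or near with probability at least $\frac34$.

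These choices contradict Lemma \ref{chain}. Hence the assumption $R\ge2G$ fails. But $2G\le(T+1)^{C_3}$, with $C_3$ depending only on $d$ and $q$. \qed

For $d\ge3$ the theorem covers all combinatorial algorithms which store a simplex of $d+1$ constraints. It concerns arbitrary violated constraints and bounds which do not involve the number of constraints, as in the convex version of {\sc Betke}'s theorem. It does not exclude bounds polynomial in $n$, or rules which search the instance for a favorable constraint.

\section{An algorithm with few steps}
Every algorithm can be forced to make $\Omega(d\log(R/r))$ steps when $R\ge2r$ \cite{NY}. We show that slightly more than $2d$ constraints suffice to attain this order. The determinant of a basis is replaced by a quantity from the following theorem of {\sc Lewis} \cite{Le}, which we state for the exponent $4/3$. Such weights were brought into linear programming by {\sc Lee} and {\sc Sidford} \cite{LS}.

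\begin{satz}[\sc Lewis]
If finitely many nonzero vectors $v_j$ span $\R^d$, then there are a nonsingular matrix $T$, unit vectors $e_j$ and numbers $w_j>0$ with
$$
Tv_j=w_j^{3/4}e_j,\qquad\sum_jw_je_je_j^T=I.
$$
\end{satz}

Here $w_j\le1$ and $\sum_jw_j=d$. Put $\Lambda(v)=-\log|\det T|$. Matrix norms are Frobenius norms. From $2t_it_j\le t_i^2+t_j^2$ and $\sum_jw_j(e_i^Te_j)^2=1$ we get
\begin{equation}\label{frob}
\Big\|\sum_jw_jt_je_je_j^T\Big\|^2\le\sum_jw_jt_j^2 .
\end{equation}

\begin{lemma}\label{lewis}
For all vectors $u_j$,
\begin{equation}\label{dual}
\Lambda(v)\ge\log\Big|\det\sum_jv_ju_j^T\Big|+\frac14\Big(d-\sum_j\|u_j\|^4\Big),
\end{equation}
with equality for $u_j=w_j^{1/4}e_j$. Further let $Tv'_j=(w'_j)^{3/4}e_j$ with $w'_j\ge0$, where new unit vectors $e_j$ with $w_j=0$ may occur. If $X=\sum_j(w'_j-w_j)e_je_j^T$ has no eigenvalue below $-\frac12$, then
\begin{equation}\label{second}
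\Lambda(v')-\Lambda(v)\ge\tfrac34\,{\rm tr}\,X-\|X\|^2 .
\end{equation}
\end{lemma}
Proof. Applying $\log t\le t-1$ to singular values gives, for any vectors $p_j,u_j$,
\begin{equation}\label{nuc}
\log\Big|\det\sum_jp_ju_j^T\Big|\le\sum_j\|p_j\|\,\|u_j\|-d .
\end{equation}
Take $p_j=Tv_j$ and use $w_j^{3/4}\|u_j\|\le\frac34w_j+\frac14\|u_j\|^4$. This proves (\ref{dual}), and the case of equality is immediate. The $v'_j$ span, as $I+X$ is positive definite. Applied to $v'$ and $u_j=(w'_j)^{1/4}e_j$, (\ref{dual}) gives $\Lambda(v')-\Lambda(v)\ge\log\det(I+X)-\frac14{\rm tr}\,X$, which implies (\ref{second}). \qed

Fix an integer $k$ with $1\le k\le d$, and put
$$
\tau=\frac{k^2}{1000\,d^2},\qquad\rho=\frac{\tau^2}{1000},\qquad\mu=(\tau\rho)^{4/3}=100\rho^2 .
$$
A {\em configuration} consists of a list $Q$ of constraints whose normals span $\R^d$, a sublist $B$ of length $d+k$, and numbers $y_j>0$ with $\sum_{j\in Q}y_ja_j=0$. Let $\tau_j=1$ for $j\in B$ and $\tau_j=\tau$ otherwise. We apply {\sc Lewis}' theorem to $v_j=\tau_jy_ja_j$, and define the {\em value} of the configuration as
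$$
\Lambda(v)+\sum_jy_jb_j=\Lambda(v)-\sum_jy_js_j(x^*).
$$
The value is at most $d\log(1/r)$. This follows from (\ref{ball}) and from (\ref{nuc}) with $p_j=rv_j$ and $u_j=w_j^{1/4}e_j$. The constraints $R\pm x_i$, with $y_j=1/(2R)$ and with all $R+x_i$ in $B$, have value at least $\Psi_0$. To see this use (\ref{dual}) with $u_j=a_j$ for the constraints $R+x_i$ and $u_j=0$ for the others.

Multiplying $y_j$ by $1+t_j$ corresponds in Lemma \ref{lewis} to $w'_j-w_j=w_j\varphi(t_j)$, where $\varphi(t)=(1+t)^{4/3}-1$. We have $\frac34\varphi(t)\ge t$ for $t\ge-1$. For $|t|\le\frac14$, {\sc Taylor}'s formula gives
\begin{equation}\label{taylor}
\tfrac34\varphi(t)\ge t+\tfrac18t^2,\qquad|\varphi(t)-\tfrac43t|\le\tfrac13t^2,\qquad|\varphi(t)|\le\tfrac32|t| .
\end{equation}
The linear part of the resulting change of the value is $\ell(t)=\sum_jt_j(w_j+y_jb_j)$. For $a\in\R^d$ put $t_j(a)=-\tau_jw_j^{1/4}e_j^TTa$. Then
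\begin{equation}\label{corr}
a+\sum_jt_j(a)y_ja_j=0,\qquad|t_j(a)|\le\|Ta\|,\qquad\sum_jw_jt_j(a)^2\le\|Ta\|^2 .
\end{equation}
The {\em center} of the configuration is the point $x$ with $a^Tx=-\ell(t(a))$ for all $a$.

\begin{lemma}\label{add}
A constraint $m$ violated at the center can be appended so that the value grows by at least $0.7\mu$.
\end{lemma}
Proof. Choose $y_m>0$ such that $a=y_ma_m$ has $\|Ta\|=\rho$. Append $m$ outside $B$, and multiply each old $y_j$ by $1+t_j(a)$. By (\ref{corr}) this is a configuration. In Lemma \ref{lewis} we have $w'_m=\mu$, and (\ref{frob}), (\ref{taylor}), (\ref{corr}) give $\|X\|\le\mu+\frac32\rho\le2\rho$. So the value grows by at least
$$
\tfrac34\mu+\ell(t(a))+y_mb_m-4\rho^2=0.71\mu-y_ms_m(x)\ge0.7\mu .
$$
\qed

\begin{lemma}\label{drop}
A configuration of length $2d+2k+1$ can be turned into one on a proper sublist with a loss of at most $0.2\mu$ in value.
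\end{lemma}
Proof. The value is bounded above. So it suffices to show that we can either delete a constraint with the stated loss, or gain $\mu/256$ on the same list. There are three cases.

1. Some $j\notin B$ has $w_j\ge4\tau d/k$. Take $i\in B$ with $w_i\le d/(d+k)$, and let $i$ and $j$ change places. Use (\ref{dual}) with $u_i=0$ and with $u_h=w_h^{1/4}e_h$ for $h\ne i$. The gain is at least the logarithm of
$$
\det\big(I-w_ie_ie_i^T+(\tau^{-1}-1)w_je_je_j^T\big)\ge(1-w_i)\big(1+(\tau^{-1}-1)w_j\big)\ge\frac k{2d}\,\frac{w_j}\tau\ge2 .
$$

2. Some $j\notin B$ has $w_j\le\mu$. For $a=y_ja_j$ we have $\|Ta\|\le\rho$ and $t_j(a)=-w_j$. Put $t_j=1$, and $t_i=t_i(a)/(1-w_j)$ for $i\ne j$. Then $\sum_it_iy_ia_i=0$ by (\ref{corr}). For each of the two changes $y_i\to y_i(1\pm t_i)$ we have $\|X\|\le2\mu+\frac32\rho/(1-\mu)\le2\rho$, so the value changes by at least $\pm\ell(t)-0.04\mu$. If $\ell(t)\ge0.1\mu$, the plus sign gains $0.06\mu$. Otherwise the minus sign deletes $j$ and loses at most $0.14\mu$.

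3. All $j\notin B$ have $\mu<w_j<4\tau d/k$. There are $d+k+1\le3d$ of them. Give the vectors $t$ supported outside $B$ the norm $|t|_w=(\sum_jw_jt_j^2)^{1/2}$. With respect to this norm the quadratic form $\|\sum_jw_jt_je_je_j^T\|^2$ has trace $\sum_{j\notin B}w_j\le12\tau d^2/k\le k/81$. The solutions of $\sum_jt_jy_ja_j=0$ form a subspace of dimension greater than $k$. So there is a nonzero solution with $\|\sum_jw_jt_je_je_j^T\|\le|t|_w/9$.

Scale it so that $\max_j|t_j|=\frac14$ and $\ell(t)\ge0$, and multiply $y_j$ by $1+t_j$. By (\ref{frob}) and (\ref{taylor}) the matrix $X$ has no eigenvalue below $-\frac38$, and
$$
\|X\|\le\big(\tfrac4{27}+\tfrac1{12}\big)|t|_w\le\tfrac14|t|_w .
$$
By (\ref{second}) and (\ref{taylor}) the gain is at least $\ell(t)+(\frac18-\frac1{16})|t|_w^2\ge\mu/256$. \qed

\begin{satz}\label{fast}
For $1\le k\le d$ there is a combinatorial algorithm with memory $2d+2k$ which needs $O\big((d/k)^8\,d\log(2R/r)\big)$ steps. In particular, for every fixed $\delta>0$, memory $(2+\delta)d$ allows $O(d\log(2R/r))$ steps.
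\end{satz}
Proof. The state is the list $Q$, which at first consists of the constraints $R\pm x_i$. For every list which occurs fix a configuration whose value is within $\mu/4$ of the supremum for this list. The iterate is its center. The next list is given by Lemma \ref{add}, followed by Lemma \ref{drop} if it is too long. Each step raises the supremum by at least $\mu/4$, so there are at most $4\mu^{-1}d\log(2eR/r)$ steps.

For the last assertion take $k=\min\{d,\lfloor\delta d/2\rfloor\}$. If this is $0$, then $d<2/\delta$ and Theorem \ref{upper} applies. \qed

Theorem \ref{fast} counts steps only. We do not claim that the almost best configuration on a list can be found efficiently. If the configuration is carried along instead, the bounds on steps and on the number of constraints remain valid. The total number of moves in Lemma \ref{drop} then obeys the same asymptotic bound as the number of steps, and each move needs one application of {\sc Lewis}' theorem and elementary linear algebra.

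\section{Implementation in small space}
We return to F. The machine is a deterministic Turing machine with read-only input and write-only output, so a constraint can be stored by its index. We call a computation {\em small} if it takes time polynomial in $L$ and $O(d\log L)$ bits of workspace. A composition of a bounded number of small computations is small, because the bits of an intermediate result can be recomputed whenever they are needed. So is a loop with polynomially many small rounds, if only $O(d\log L)$ bits pass from one round to the next.

\begin{lemma}\label{linalg}
Let a rational matrix have $O(d)$ rows and columns and entries of polynomial length. Computing its determinant, a maximal independent set of rows, a nonzero vector in its kernel, or a solution of a linear system with this matrix is small.
\end{lemma}
Proof. Iterated sums and products of integers, division with remainder, and the conversion from residues modulo short primes to binary notation can be done in logarithmic space \cite{CDL}, \cite{HAB}. So we may clear denominators, and it suffices to find the determinant of an integer matrix $A$ of order $m=O(d)$ modulo polynomially bounded primes $p>m$.

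Multiplying each coordinate vector repeatedly by $A$, we obtain the traces of $A,\dots,A^m$ modulo $p$ while storing $O(d)$ residues. {\sc Newton}'s identities then give $\det A$ modulo $p$. Independent rows and columns are selected greedily by Gram determinants, and the rest is {\sc Cramer}'s rule. \qed

\begin{lemma}\label{decide}
Deciding whether (\ref{F}) is solvable is small.
\end{lemma}
Proof. Suppose first that the set (\ref{red}) is nonempty. We start with the initial pair and its weighting, and apply Algorithm \ref{exch} repeatedly with $\omega=1/(2d)$. This time we keep the weighting, so Lemma \ref{solve} is not needed. Each exchange gains $\Delta=\epsilon^2\omega^2/8$. Every $u_j$ is zero or a signed coordinate vector, and takes $O(\log L)$ bits. It remains to shorten the $y_j$.

After an exchange multiply all $y_j$ by $d/\gamma$. This preserves $\kappa\le3$, does not lower $\Psi$, and makes $\gamma=d$. Since $y_j|c_{ji}|\le3\eta_i\le4y_i$, we have by (\ref{ident})
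$$
y_j|h_j|\le y_js_j(x^*)+4\sum_{i\in B}y_is_i(x^*)\le4d .
$$
Thus $\beta_j=\max\{|h_j|,\max_i|c_{ji}|/\eta_i\}$ satisfies $y_j\beta_j\le4d$. Put $\theta=\Delta/(10d^2)$, and round $y_j$ down to a multiple of the power of two in $(\theta/(2\beta_j),\theta/\beta_j]$. The multiplier is an integer of size at most $8d/\theta$, and the exponent is polynomially bounded by Lemma \ref{size}. So $y_j$ now takes $O(\log L)$ bits.

The rounding changes $\gamma$ by at most $d\theta$, and each $\eta_i$ by at most $2d\theta\eta_i$. Hence the weighting stays balanced, and $\Psi$ falls by at most $5d^2\theta=\Delta/2$. A point of $K$ is therefore found after polynomially many rounds, between which $O(d\log L)$ bits are stored.

A round computes the center, searches the input for a violated constraint, makes the exchange and rounds. Apart from the final pivots in step 4 of Algorithm \ref{exch}, this is a bounded composition of small computations, by Lemma \ref{linalg}. During these pivots the numbers $y_k$ do not change and can be recomputed, so only the division into $B$ and $C$ is stored. Thus a round is small.

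On an arbitrary input we impose the bounds on time and space just obtained, and answer ``solvable'' exactly if a point of $K$ is found within them. \qed

\begin{satz}\label{space}
F can be solved in polynomial time with $O(d\log L)$ bits of workspace. The same holds for the exact minimization of $c^Tx$ subject to (\ref{F}), including the detection of unboundedness, if $L$ includes the length of $c$.
\end{satz}
Proof. Let the polyhedron $P$ defined by (\ref{F}) meet the set $H$, which is $\R^d$ or a set $\{x\mid c^Tx\le t\}$. Start with $E=\emptyset$, and let $A_E=\{x\mid a_k^Tx=b_k,\ k\in E\}$. For $k=1,\dots,n$ add $k$ to $E$ if $a_k$ is independent of the normals in $E$ and $P\cap H\cap A_{E\cup\{k\}}\ne\emptyset$. As $|E|\le d$, this is small by Lemmas \ref{linalg} and \ref{decide}.

At the end $A_E\cap H\subset P$. Otherwise a segment in $A_E\cap H$ would leave $P$ through the hyperplane of some inequality which is not constant on $A_E$, and its index would have been added. For $H=\R^d$ any point of $A_E$ solves F.

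Now consider minimization. Whenever $c^Tx$ is not constant on a computed $A_E$, the problem is unbounded. Otherwise its value $v$ on $A_E$ can be recomputed from $E$. Choose $h$, polynomial in $L$, such that any two distinct numbers among these values and the optimum, if finite, differ by more than $2^{-h}$ and less than $2^h$.

Begin with the set $E$ for $H=\R^d$. For $i=h,h-1,\dots,-h$ test whether $P$ meets $H=\{x\mid c^Tx\le v-2^i\}$. If it does, replace $E$ by the set computed for this $H$. An unbounded problem is detected in the first round. For a bounded problem, induction shows that after round $i$ the value $v$ exceeds the optimum by less than $2^i$. So at the end every point of $A_E$ is optimal. \qed

In particular, linear programs whose dimension is polylogarithmic in $L$ can be solved in polynomial time and polylogarithmic space simultaneously.

Altogether, memory $2d$ is the exact threshold for combinatorial relaxation to be polynomial in $d$ and $\log(R/r)$. We do not know whether $O(d\log(R/r))$ steps are possible at the threshold itself.

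\end{document}
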